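# One Random Rotation: Public Shapley Designs for Adversarial Logistic Inputs under CKKS

Claude

*Autonomous unpublished manuscript*

## Abstract

Encrypted Kernel SHAP fixes $K$ coalitions and a $d\times K$ decoding matrix at build time and publishes them, so inputs may be chosen with the design in hand. We ask how much must then be randomised at query time. For logistic regression and linear decoders we determine the answer up to logarithmic factors, and show that a single CKKS rotation supplies it.

Suppose that the vector of logit contributions has Euclidean norm and coordinate sum at most $A$ in absolute value. For $K\ge d$ and $N\mid d$, we construct one public design and apply one of $N$ cyclic shifts to the features, drawn after the input is fixed. On every such input, the root mean square over the shift of the largest attribution error is $O(A^6(\ln K)^{10}\sqrt{d/(NK)})$. For fixed $A$ and $N=d$, this is the rate of fresh sampling up to logarithms. The masks, the decoder and the multiplicative depth do not depend on the shift.

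Conversely, take any pool of $N$ linear designs of polynomial total size $NK\ge d$, with polynomially bounded weights. We give a polynomial-time attack that biases any chosen attribution by $\sqrt{d/(NK)}/\mathrm{polylog}\,d$. In this regime the shifts of one design are therefore as good as any $N$ designs, up to logarithms, even against efficient adversaries only. The results are asymptotic.

**Keywords:** Kernel SHAP, CKKS, slot rotation, randomness complexity, adversarial inputs, random circulant matrices, Stein's method.

## 1 Introduction

The BHDR pipeline of Alissaei [1] computes Kernel SHAP attributions [2] under CKKS encryption [3]. Its coalitions and regression matrix are generated from a public seed, encoded once and reused on every query. Its sampling error is certified on a validation distribution, and adversarial inputs are explicitly excluded. The usual sampling theorems [4, 5, 6] do not close this gap, since they draw the coalitions after the input is fixed.

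There is a cheap way to vary a design that has already been encoded. The server can rotate the encrypted features by a random offset and leave all masks and matrix diagonals as they are. This provides only $\log_2 d$ random bits against an adversary with $d$ real parameters, and some inputs are not changed by a shift at all. We ask whether it is nevertheless enough, and whether less would do.

**Baselines.** A fresh design for each query gives coordinatewise error $\tilde O(K^{-1/2})$, but the server must re-encode every mask and diagonal. A union bound in the style of Newman [7] allows it to choose among about $d$ independent stored designs instead, at $d$ times the storage. That argument does not apply to the shifts of one design, which all contain the same random bits.

**Our contribution.**

1. *A guarantee on every bounded logistic input.* For $K\ge d$ and $N\mid d$, one design with $N$ shifts has root-mean-square $\ell_\infty$ error $\tilde O(\sqrt{d/(NK)})$ (Theorem 2). A shift costs one rotation and no depth (Proposition 1).
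2. *An efficient attack on every pool.* For polynomial-size pools of linear designs with polynomially bounded weights, an input with bias $\tilde\Omega(\sqrt{d/(NK)})$ can be found in polynomial time (Theorem 4). Generating the design from a cryptographic seed does not help once the design is public.
3. *The full trade-off.* Under the same size restrictions, and for $K\ge2d$, the optimal error with $N$ designs is $\tilde\Theta(\sqrt{\max(1,d/N)/K})$ (Corollary 5). To come within polylogarithmic factors of fresh sampling, $\log_2d-O(\log\log d)$ random bits per query are necessary and $\lceil\log_2d\rceil$ suffice.

At the budget $K\approx2d\ln d$ used in [1], every fixed design of this kind has an efficiently findable input with error $1/\mathrm{polylog}\,d$. One random rotation of our design brings the error down to $\mathrm{polylog}(d)/\sqrt d$.

**Scope.** Our design is not the stratified ramp of [1], although it runs in the same circuit. Our constants give no numerical certificate at $d=50$, and we report no experiments. The lower bounds concern linear decoders and do not cover nonlinear post-processing by the client.

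## 2 Background

### 2.1 Logistic games

Index the features by $\mathbb Z_d$, and identify a coalition with a vector $z\in\{0,1\}^d$. A logistic model with weights $w$, input $x$ and baseline $b$ defines the game
$$v_{\beta,a}(z)=\sigma(\beta+a\cdot z),\qquad a_j=w_j(x_j-b_j),\qquad \sigma(y)=\frac1{1+e^{-y}},$$
where $\beta$ is the baseline logit. For $A\ge1$, put
$$\mathcal L_A=\Big\{v_{\beta,a}:\ \beta\in\mathbb R,\ \|a\|_2\le A,\ \Big|\sum_ja_j\Big|\le A\Big\}.$$
The sum $\sum_ja_j$ is the difference between the logits of the input and the baseline.

Let $D_jv$ be the value of $v$ with $z_j=1$ minus its value with $z_j=0$. Let $\mathbb E_t$ denote expectation over independent Bernoulli$(t)$ coordinates, and write $\xi_j=z_j-t$ and $\tau=t(1-t)$. Owen's formula [8] for the Shapley value and a one-coordinate calculation give
$$\phi_j(v)=\int_0^1\mathbb E_tD_jv\,dt,\qquad \mathbb E_t[\xi_jv]=\tau\,\mathbb E_tD_jv.\tag{1}$$
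We extend $\phi$ linearly to complex-valued games.

### 2.2 Designs and pools

A *design* consists of coalitions $z_1,\dots,z_K$ and a real $d\times K$ matrix $M$. It returns $\hat\phi(v)=M(v(z_k))_{k\le K}$. Weighted least squares has this form, and baseline centering is covered by including the empty coalition. A *pool* is a list of $N$ designs with a probability distribution on them. The pool is public, and one member is drawn after the input is fixed.

Throughout, $L=\ln K$. The letter $C$ denotes a positive constant that may change from line to line. It is absolute except in Section 6 and Appendix B.

## 3 Our Construction

### 3.1 Build time

Let $K\ge d\ge3$, and set
$$\Theta=AL,\qquad J=\lceil4\Theta^2\rceil,\qquad m=\lfloor K/J\rfloor.$$
If $\Theta^2>K/5$, take $M=0$. Otherwise $J\le K$. Let $t_\nu$ and $\lambda_\nu$ be the nodes and weights of the $J$-point Gauss–Legendre rule on $[0,1]$, and let $\tau_\nu=t_\nu(1-t_\nu)$. For each node, draw $m$ coalitions $z_{\nu,k}$ with independent Bernoulli$(t_\nu)$ coordinates. Define
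$$\hat\phi_j(v)=\sum_{\nu=1}^J\frac{\lambda_\nu}{m\tau_\nu}\sum_{k=1}^m(z_{\nu,k,j}-t_\nu)\,v(z_{\nu,k}).\tag{2}$$

Every row of this decoder has $\ell_1$ norm at most
$$\sum_\nu\lambda_\nu/\tau_\nu\le4+8\ln J\le CL.\tag{3}$$
To see this, let $P_J$ be the Legendre polynomial. The polynomial $(1-P_J(1-2t))/t$ is integrated exactly, equals $1/t_\nu$ at the nodes, and is at most $\min(2/t,2J^2)$. Hence $\sum_\nu\lambda_\nu/t_\nu\le2+4\ln J$. The same bound holds with $1-t_\nu$ in place of $t_\nu$.

### 3.2 Query time

Let $N\mid d$, let $\Gamma$ be the subgroup of $\mathbb Z_d$ of order $N$, and write $(T_sa)_l=a_{l-s}$. The server draws $s\in\Gamma$ uniformly and computes $\hat\phi(v_{\beta,T_sa})$. The client receives $s$ and undoes the shift:
$$\hat\phi^s(v_{\beta,a})=T_{-s}\,\hat\phi(v_{\beta,T_sa}).$$
Equivalently, $\hat\phi^s$ is the design with coalitions $T_{-s}z_{\nu,k}$ and correspondingly shifted rows. We use this description to define it on all games.

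## 4 Complexity Analysis

**Proposition 1.** *Suppose that $d$ divides the slot count, the input is encoded with period $d$, and the weights and baseline are plaintext. A shifted query then needs one additional ciphertext rotation, given the key for that offset, and no additional level. The masks and the encoded diagonals of $M$ are unchanged.*

*Proof.* A slot rotation turns the periodic encoding of $x$ into that of $T_sx$. The server uses the plaintexts $T_sw$ and $T_sb$, so the logit at mask $z$ is $\beta+T_sa\cdot z$. The rest of the circuit is unchanged. ∎

The baby-step and giant-step keys of [1] realise every offset below 512 in at most two rotations. Padding $d=50$ to 64 therefore needs no new key. The shift is independent of the input and reveals nothing about it. By (3), an entrywise error $\varepsilon$ in the coalition outputs, from CKKS noise or a polynomial sigmoid, adds $O(\varepsilon L)$ to the attribution error.

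## 5 Approximation Guarantees

Write $\operatorname{avg}_s$ for the average over $\Gamma$, and define the seminorm
$$\operatorname{Err}(v)=\big(\operatorname{avg}_s\|\hat\phi^s(v)-\phi(v)\|_\infty^2\big)^{1/2}.$$

**Theorem 2 (Shifted design).** *Let $K\ge d\ge3$, $N\mid d$ and $A\ge1$. With probability at least $1-1/K$ over the build-time sampling,*
$$\sup_{v\in\mathcal L_A}\operatorname{Err}(v)\le CA^6(\ln K)^{10}\sqrt{\frac d{NK}}.$$

The main work is a uniform bound for exponentials at a fixed node.

**Proposition 3.** *Let $3\le d\le K$, $N\mid d$, $1\le m\le K$, $1\le\Theta\le K$ and $t\in(0,1)$. Let $\mathbb P_m$ average over $m$ independent Bernoulli$(t)$ coalitions. With probability at least $1-K^{-2}$, every $\theta\in\mathbb R^d$ with $\|\theta\|_2\le\Theta$ satisfies*
$$\Big(\operatorname{avg}_s\max_j\big|(\mathbb P_m-\mathbb E_t)(\xi_je^{\mathrm iT_s\theta\cdot z})\big|^2\Big)^{1/2}\le C\Theta^4L^2\Big(\sqrt{\frac d{Nm}}+\frac d{m\sqrt N}\Big).$$

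Appendix A gives the proof. The idea is to add the Fourier components of $\theta$ in decreasing order of size. The first $n$ components have about $nd/N$ degrees of freedom. Each later component has norm at most $\Theta/\sqrt n$, so its contribution to an average over shifts should fluctuate on that scale. These two effects balance. The difficulty is that the Fourier components of a Bernoulli vector are not independent, and the early ones enter nonlinearly. We handle this with a self-bounding moment inequality (Lemma 7).

*Proof of Theorem 2.* If $\Theta^2>K/5$, the error of $M=0$ is at most 1 and the bound holds. Otherwise, condition on Proposition 3 holding at all $J\le K$ nodes.

*Exponentials.* Let $e_\theta(z)=e^{\mathrm i\theta\cdot z}$, where $\|\theta\|_2\le\Theta$ and $|\sum_l\theta_l|\le\Theta$. These conditions are invariant under shifts. The integrand in (1) is
$$g_j(t)=(e^{\mathrm i\theta_j}-1)\prod_{l\ne j}\big(1+t(e^{\mathrm i\theta_l}-1)\big).$$
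We have $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$ and $|\sum_{l\ne j}(e^{\mathrm i\theta_l}-1)|\le2\Theta+\Theta^2/2$. Hence $|g_j(t)|\le2e^{7\Theta^2}$ for complex $|t|\le2$.

By Cauchy's estimate, the Taylor polynomial of degree $2J-1$ at $1/2$ approximates $g_j$ on $[0,1]$ within $3e^{7\Theta^2}3^{-2J}$. The quadrature error is therefore at most $6e^{-\Theta^2}\le6/K$.

For the sampling error, use Proposition 3, inequality (3), $m\ge K/(2J)$ and $d\le K$. Together these give
$$\operatorname{Err}(e_\theta)\le C\Theta^6L^3\sqrt{d/(NK)}.\tag{4}$$

*The sigmoid.* The identity $\sigma(u)-\frac12=\int_0^\infty\frac{\sin(yu)}{\sinh(\pi y)}\,dy$ gives
$$v_{\beta,a}=\sigma(\beta)e_0+\int_0^\infty\operatorname{Im}\big[e^{\mathrm iy\beta}(e_{ya}-e_0)\big]\frac{dy}{\sinh(\pi y)}.$$
Since $M$ is real, taking imaginary parts does not increase $\operatorname{Err}$. The range $K^{-3}\le y\le L$ has weight at most $CL$, and (4) applies there.

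On the remaining ranges use $\operatorname{Err}(v)\le CL\|v\|_\infty$, which follows from (3). For $y<K^{-3}$ we have $\|e_{ya}-e_0\|_\infty\le y\|a\|_1\le yK$, so this range contributes at most $CL/K^2$. The range $y>L$ contributes at most $CLK^{-\pi}$. The total is at most $C\Theta^6L^4\sqrt{d/(NK)}$. ∎

## 6 Attacks and Optimality

**Theorem 4 (Attack on arbitrary pools).** *Fix an integer $r\ge1$ and a baseline logit $\beta$. There are $C$ and $d_0$, depending only on $r$ and $\beta$, such that the following holds for $d\ge d_0$ and every feature $j$. All decoder entries are assumed to have magnitude at most $d^r$.*

*(a) There is a randomised algorithm that takes a pool of $N$ designs of $K$ coalitions each, with $d\le NK\le d^r$, and uses $\mathrm{poly}(d)$ arithmetic operations. With probability at least $2/3$ it outputs $a$ such that $v=v_{\beta,a}\in\mathcal L_1$, every coalition of the pool has $|a\cdot z|\le1$, and*
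$$\big|\mathbb E\,\hat\phi_j(v)-\phi_j(v)\big|\ge(\ln d)^{-C}\sqrt{\frac d{NK}}.$$

*(b) For every distribution on designs with $K$ coalitions, where $d\le K\le d^r$, some $v_{\beta,a}\in\mathcal L_1$ has $\mathbb E|\hat\phi_j-\phi_j|\ge(\ln d)^{-C}/\sqrt K$.*

The expectations are over the choice of design. Appendix B gives the proof.

The attack causes no overflow, since every evaluated logit is within 1 of $\beta$. If the model weights are nonzero, it is realised by the input $x_l=b_l+a_l/w_l$. Whether that input passes a given clipping bound depends on $w$.

**Corollary 5 (Trade-off).** *Fix $r$ and $A\ge1$, and let $2d\le K\le d^r$ and $N\ge1$. Consider pools of $N$ designs with at most $K$ coalitions each and entries of magnitude at most $d^r$. For large $d$, their optimal worst-case root-mean-square $\ell_\infty$ error on $\mathcal L_A$ is*
$$\sqrt{\frac{\max(1,d/N)}K}$$
*up to factors $(\ln d)^{O(1)}$. It is attained, up to such factors, by cyclic shifts of one design.*

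*Proof.* Pad with null features to a power of two $d'<2d$, which leaves the Shapley values unchanged. Apply Theorem 2 with the largest power of two not exceeding $\min(N,d')$ as the number of shifts. By (3), the entries are $O(\ln K)$.

For the lower bound, use Theorem 4(a) with exponent $r+1$ when $N\le d$, and Theorem 4(b) when $N>d$. ∎

**Remark 1.** The average over $s$ in Theorem 2 cannot be replaced by a maximum, because Theorem 4(a) with $N=1$ attacks any one shift. For the same reason, the client must not learn $s$ before submitting the input.

## 7 Related Work

**Randomised Shapley estimation.** Covert and Lee [4], Musco and Witter [5], and Li, Yu and Low [6] analyse estimators whose coalitions are drawn independently of the game. The last of these obtains $\ell_2$ error $\varepsilon$ from $O(d\varepsilon^{-2}\log(1/\delta))$ evaluations, with failure probability $\delta$. Those results cover all bounded games. Ours is restricted to $\mathcal L_A$, but it fixes the coalitions in advance up to $\log_2d$ bits.

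Estimator (2) is assembled from known parts: Owen's integral has been sampled in [9] and integrated by Gauss–Legendre quadrature in [10]. Our contribution is its uniform analysis under shifts.

**Fixed designs and attacks.** Uribarri and Matakos [11] determine to leading order the number of coalitions needed for *exact* values on games of bounded interaction order, using dimension counts. Theorem 4 concerns approximation and constructs the bad input.

The cyclic designs of [12] evaluate every shift of each base coalition, whereas a query here evaluates one. Slack et al. [13] fool SHAP by changing the model away from the data distribution. Our attack keeps the model and targets the sampling error.

**Techniques.** Randomly shifting a fixed rule goes back to Cranley and Patterson [14]. Uniform bounds for *linear* measurements by random circulant matrices are due to Krahmer, Mendelson and Rauhut [15]. Proposition 3 concerns a nonlinear function of those measurements and assumes no sparsity.

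Lemma 7 follows Chatterjee's use of Stein's method for concentration [16], and Lemma 8 uses the smooth-norm martingale method of Pinelis [17]. The attack combines the principle that a matrix close to the identity has high rank (see Alon [18]) with random contraction of a tensor, as in Khot and Naor [19].

## 8 Conclusion and Future Work

For bounded logistic games and polynomial-size linear designs with polynomially bounded weights, publishing a single design costs a factor of about $\sqrt d$ in coordinatewise error. An efficient adversary can force this loss, and one random rotation removes it up to logarithms. Three questions remain open.

1. Can the powers of $A$ and $\ln K$ in Theorem 2 be reduced enough to give a useful certificate at deployed sizes?
2. Does the theorem hold for $K<d$, or with no bound on $a$?
3. Does one rotation suffice for deeper networks or for tree ensembles?

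## A Proof of Proposition 3

Fix $t$. Put $\chi_1(x)=1-t+te^{\mathrm ix}$ and $\chi(\gamma)=\mathbb E_te^{\mathrm i\gamma\cdot z}=\prod_l\chi_1(\gamma_l)$. Let $T_{s,j}\gamma$ be $T_s\gamma$ with coordinate $j$ set to zero.

**Step 1: Averages over shifts.** For each character $\zeta$ of $\Gamma$, let $P_\zeta=\operatorname{avg}_s\overline{\zeta(s)}\,T_s$. These are mutually orthogonal projections with diagonal entries $1/N$, hence of rank $d/N$, and $T_s=\sum_\zeta\zeta(s)P_\zeta$. Define
$$\omega(\gamma)=\max_\zeta\|P_\zeta\gamma\|_2,\qquad\text{so that}\qquad\omega(\gamma)\le\|\gamma\|_1/\sqrt N.$$

For an array $c$ whose first index is $s$, put $\|c\|_*=(\operatorname{avg}_s\|c_s\|_1^2)^{1/2}$. If $\|(c_{s,j})\|_*\le1$, then
$$\Big\|\operatorname{avg}_s\sum_jc_{s,j}T_s\gamma\Big\|_2\le\omega(\gamma),\qquad\Big\|\operatorname{avg}_s\sum_jc_{s,j}(T_s-T_{s,j})\gamma\Big\|_2\le\frac{\|\gamma\|_2}{\sqrt N}.\tag{5}$$
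The first bound is Parseval's identity. In the second, coordinate $l$ equals $\operatorname{avg}_sc_{s,l}\gamma_{l-s}$. Apply Cauchy–Schwarz and sum the squares over $l$.

If $y\ge0$ and $|R_{s,j,l}|\le(T_sy)_l$, the first bound applied to $|c|$ also gives
$$\Big\|\Big(\operatorname{avg}_s\sum_jc_{s,j}R_{s,j,l}\Big)_l\Big\|_2\le\frac{\|y\|_1}{\sqrt N}.\tag{6}$$

**Step 2: Centered increments.** For $|x|\le1$, the identity $|\chi_1(x)|^2=1-4\tau\sin^2(x/2)$ gives $|\chi_1(x)|\ge\cos\frac12$ and $\ln|\chi_1(x)|=-\tau x^2/2+O(x^4)$. Consequently,
$$\ln|\chi(T_{s,j}\gamma)|=-\tfrac\tau2\|\gamma\|_2^2+O(1)\qquad\text{if }\|\gamma\|_2\le\Theta\text{ and }\|\gamma\|_\infty\le1/\Theta.\tag{7}$$

Let $\alpha,\alpha'\in\mathbb R^d$ and $h=\alpha'-\alpha$. Call $(\alpha,\alpha')$ a *link* if $\|\alpha\|_2\le\|\alpha'\|_2\le\Theta$, $\|\alpha\|_\infty\le1/\Theta$, and one of the following holds:

- (i) $\|\alpha'\|_\infty\le1/\Theta$;
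- (ii) $h$ and $\alpha$ have disjoint supports, and $\|h\|_1\le\Theta^3$.

The *size* of the link is $\eta=\omega(h)+\Theta^3/\sqrt N$. With $\gamma=T_{s,j}\alpha$ and $\gamma'=T_{s,j}\alpha'$, define
$$G_{s,j}(z)=e^{\mathrm i\gamma'\cdot z}-\frac{\chi(\gamma')}{\chi(\gamma)}e^{\mathrm i\gamma\cdot z}.$$
This function has mean zero and does not depend on $z_j$.

**Lemma 6.** *For a link, $|\chi(\gamma')/\chi(\gamma)|\le C$. Moreover $G_{s,j}=\sum_{l\ne j}\xi_lV_{s,j,l}$, where $V_{s,j,l}$ does not depend on $z_l$ and*
$$V_{s,j,l}=(T_{s,j}h)_lW_{s,j}+R_{s,j,l},\qquad|W_{s,j}|\le C,\qquad|R_{s,j,l}|\le(T_sy)_l.$$
*Here $y\ge0$ depends only on the link, and $\|y\|_1\le C\Theta^3$.*

*Proof.* In case (i), let $\gamma_u=\gamma+u(\gamma'-\gamma)$ and $F_u=\chi(\gamma')e^{\mathrm i\gamma_u\cdot z}/\chi(\gamma_u)$. Since $\|\alpha+uh\|_2\le\|\alpha'\|_2$ for $u\in[0,1]$, equation (7) gives $|F_u|\le C$. Checking the two values of $z_l$ shows that
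$$\frac d{dx}\ln\frac{e^{\mathrm ixz_l}}{\chi_1(x)}=\mathrm i\xi_l\frac{e^{\mathrm ix(1-z_l)}}{\chi_1(x)}.$$
Hence $G_{s,j}=F_1-F_0$ has the stated form with
$$V_{s,j,l}=\mathrm i(T_{s,j}h)_l\int_0^1F_u\frac{e^{\mathrm i\gamma_{u,l}(1-z_l)}}{\chi_1(\gamma_{u,l})}\,du.$$
The dependence on $z_l$ cancels, and the fraction is $1+O(|\gamma_{u,l}|)$. Take $W_{s,j}=\mathrm i\int_0^1F_u\,du$ and $y_l=C|h_l|(|\alpha_l|+|\alpha'_l|)$.

In case (ii), write $h'=T_{s,j}h$. The ratio equals $\chi(h')$, and $G_{s,j}=e^{\mathrm i\gamma\cdot z}(e^{\mathrm ih'\cdot z}-\chi(h'))$. Telescope the difference of products one coordinate at a time, using $e^{\mathrm ixz_l}-\chi_1(x)=(e^{\mathrm ix}-1)\xi_l$. This gives the representation with $W=0$ and $y_l=|h_l|$. ∎

**Step 3: A self-bounding moment inequality.** For $b\in\{0,1\}$ and a complex array $c$, define
$$Y_{s,j,b}=\mathbf 1\{z_j=b\}\,G_{s,j},\qquad X_c=\operatorname{avg}_s\sum_{j,b}c_{s,j,b}Y_{s,j,b}.$$
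The entries of $Y$ have mean zero and are bounded by $C$.

**Lemma 7.** *For a link of size $\eta$ and every $p\ge2$, $\|X_c\|_{L^p}\le Cp\,\Theta\eta\,\|c\|_*$.*

*Proof.* It suffices to treat even $p$. Let $\mu_p=\sup_{\|c\|_*\le1}\|X_c\|_{L^p}$, which is finite, and fix $c$ with $\|c\|_*\le1$. Lemma 6, (5) and (6) give
$$X_c=\sum_l\xi_lU_l,\qquad\|U\|_2\le C\eta\ \text{ pointwise},\tag{8}$$
where $U_l$ does not depend on $z_l$.

Next we express the discrete gradient of $X_c$ through variables of the same family. Since $D_le^{\mathrm i\gamma\cdot z}=(\mathrm i\gamma_l+O(\gamma_l^2))e^{\mathrm i\gamma\cdot z}$,
$$D_lG_{s,j}=\mathrm i\gamma_lG_{s,j}+\mathrm i(T_{s,j}h)_le^{\mathrm i\gamma'\cdot z}+O(\gamma_l^2+\gamma_l'^2).$$
Also,
$$D_lY_{s,j,b}=\mathbf 1\{z_j=b\}D_lG_{s,j}+\mathbf 1\{l=j\}(2b-1)(Y_{s,j,0}+Y_{s,j,1}).$$
Use (5) to replace $\gamma$ by $T_s\alpha$ in the term $\mathrm i\gamma_lG_{s,j}$ and to bound the term containing $h$. Use (6) for the quadratic remainder. The result is
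$$DX_c=\mathrm i\sum_\zeta X_{\zeta c}\,P_\zeta\alpha+(X_{c^l})_l+E,\qquad\|E\|_2\le C\eta,$$
where $(\zeta c)_{s,j,b}=\zeta(s)c_{s,j,b}$ and $c^l_{s,j,b}=\mathbf 1\{j=l\}(c_{s,l,1}-c_{s,l,0})$.

We have $\|\zeta c\|_*\le1$, $\sum_\zeta\|P_\zeta\alpha\|_2^2\le\Theta^2$ and $\sum_l\|c^l\|_*^2\le4$. Orthogonality and Minkowski's inequality in $L^{p/2}$ therefore yield
$$\big\|\,\|DX_c\|_2\,\big\|_{L^p}\le(\Theta+2)\mu_p+C\eta.\tag{9}$$

Let $X=\operatorname{Re}X_c$. By (8) and (1),
$$\mathbb E_tX^p=\tau\sum_l\mathbb E_t\big[\operatorname{Re}U_l\cdot D_l(X^{p-1})\big].$$
Let $X^0,X^1$ be the values of $X$ at $z_l=0,1$. Because $\tau\le\min(t,1-t)$,
$$\tau|D_l(X^{p-1})|\le(p-1)|D_lX|\,\big((1-t)(X^0)^{p-2}+t(X^1)^{p-2}\big).$$
Neither $U_l$ nor $D_lX$ depends on $z_l$, so
$$\mathbb E_tX^p\le(p-1)\,\mathbb E_t\big[X^{p-2}\|U\|_2\|DX_c\|_2\big].$$
Hölder's inequality, (8) and (9) give $\|X\|_{L^p}^2\le Cp\eta(\Theta\mu_p+\eta)$. Replacing $c$ by $-\mathrm ic$ treats the imaginary part. Thus $\mu_p^2\le Cp\eta(\Theta\mu_p+\eta)$, which implies the claim. ∎

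**Step 4: Summing over the sample.**

**Lemma 8.** *For a link of size $\eta$ and $x\ge1$, with probability at least $1-2e^{-x}$,*
$$\Big(\operatorname{avg}_s\max_{j,b}\Big|\sum_{k=1}^mY_{s,j,b}(z_k)\Big|^2\Big)^{1/2}\le C\big(\sqrt{mL}+\Theta\eta(\sqrt{mx}+x)\big).$$

*Proof.* Treat the real and imaginary parts of $Y$ separately, and write $Y$ for either one. Put $q=\max(2,\ln2d)$ and $\|S\|_\circ^2=\operatorname{avg}_s\|S_s\|_q^2$. This norm dominates the one in the statement, and $\|Y\|_\circ\le C$.

The standard smoothness inequality for $\ell_q$, averaged over $s$, reads
$$\|S+Y\|_\circ^2\le\|S\|_\circ^2+2\operatorname{avg}_s\langle c(S)_s,Y_s\rangle+(q-1)\|Y\|_\circ^2.$$
Here $c(S)_s$ is the gradient of $\frac12\|\cdot\|_q^2$ at $S_s$. Its dual norm equals $\|S_s\|_q$, so $\|c(S)\|_*\le(2d)^{1/q}\|S\|_\circ\le e\|S\|_\circ$.

Apply this to the partial sums $S_k$, and stop the first time that $\|S_k\|_\circ>B$. Up to that time, the middle terms are martingale differences. By Lemma 7, their conditional $L^p$ norms are at most $CpB\Theta\eta$. Bernstein's inequality for subexponential martingale differences bounds their stopped sum by $CB\Theta\eta(\sqrt{mx}+x)$, except with probability $e^{-x}$.

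Outside that event, stopping by time $m$ forces
$$B^2\le Cqm+CB\Theta\eta(\sqrt{mx}+x).$$
This is false when $B$ is a sufficiently large multiple of $\sqrt{mL}+\Theta\eta(\sqrt{mx}+x)$. ∎

**Step 5: The chain.** Round $\theta$ toward zero to the grid $K^{-2}\mathbb Z^d$. This changes the quantity in Proposition 3 by at most $2/K$, which is absorbed in the bound. Let $\theta^\circ$ be obtained from $\theta$ by zeroing the entries of magnitude greater than $1/\Theta$. Then $\|\theta-\theta^\circ\|_1\le\Theta\|\theta\|_2^2\le\Theta^3$.

Grouping each $\zeta$ with $\bar\zeta$ splits $\mathbb R^d$ into orthogonal *blocks* of dimension at most $2d/N$. Fix an orthonormal basis of each block. Round the coordinates of $\theta^\circ$ in these bases toward zero to multiples of $1/K$. The rounding error has Euclidean norm at most $\sqrt d/K\le1/\sqrt N$.

For each power of two $n\le N/(2\Theta^4)$, let $\alpha^{[n]}$ be the sum of the $n$ largest block components of the rounded vector, with ties broken in a fixed order. The diagonal entries of $P_\zeta$ give
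$$\|\alpha^{[n]}\|_\infty\le\Theta\sqrt{2n/N}\le1/\Theta.$$
Thus consecutive terms of
$$0,\ \alpha^{[1]},\ \alpha^{[2]},\ \alpha^{[4]},\ \dots,\ \theta^\circ,\ \theta$$
form links. The last is of type (ii), and the others are of type (i). Assign level $n$ to the link ending at $\alpha^{[n]}$, and level $N$ to the last two links.

A link of level $n$ has size $\eta\le C\Theta^3/\sqrt n$. Indeed, the block component of rank $k$ has norm at most $\Theta/\sqrt k$. The link ending at $\alpha^{[n]}$ adds only blocks of rank greater than $n/2$. The link ending at $\theta^\circ$ adds the rounding error and blocks of rank greater than $N/(4\Theta^4)$. The last link has $\omega(h)\le\|h\|_1/\sqrt N$.

As $\theta$ varies, at most $\exp(Cn(d/N)L)$ links of level $n$ occur. For the early links, count the choices of blocks and grid coordinates. For the last two, count the grid points $\theta$.

Apply Lemma 8 with $x$ a large multiple of $n(d/N)L$, and take a union bound. With probability at least $1-\frac12K^{-2}$, every link that occurs satisfies
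$$\Big(\operatorname{avg}_s\max_{j,b}|\mathbb P_mY_{s,j,b}|^2\Big)^{1/2}\le C\Theta^4L\Big(\sqrt{\frac d{Nm}}+\frac d{m\sqrt N}\Big).\tag{10}$$

**Step 6: Assembly.** Telescoping along the chain gives
$$e^{\mathrm iT_{s,j}\theta\cdot z}-\chi(T_{s,j}\theta)=\sum_{\text{links }(\alpha,\alpha')}\rho_{s,j}^{\alpha'}\,G_{s,j}^{(\alpha,\alpha')}(z).$$
The coefficient is 1 for the last link, and is $\chi(T_{s,j}\theta)/\chi(T_{s,j}\alpha')$ for the others. All coefficients are bounded by $C$. This follows from (7), since $|\chi(T_{s,j}\theta)|\le|\chi(T_{s,j}\theta^\circ)|$ and $\|\alpha'\|_2\le\|\theta^\circ\|_2$.

Finally, put $\psi(b)=(b-t)e^{\mathrm i(T_s\theta)_jb}$, so that $|\psi|\le1$. Then
$$\xi_je^{\mathrm iT_s\theta\cdot z}=\sum_b\psi(b)\mathbf 1\{z_j=b\}\big(e^{\mathrm iT_{s,j}\theta\cdot z}-\chi(T_{s,j}\theta)\big)+\chi(T_{s,j}\theta)\psi(z_j).$$
The sum over $b$ has mean zero. Its empirical mean is controlled by adding (10) over the $O(L)$ links.

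The deviation of the last term is at most $2\max_j|\mathbb P_m\xi_j|$. By Hoeffding's inequality, this is at most $C\sqrt{L/m}$ except with probability $\frac12K^{-2}$. ∎

## B Proof of Theorem 4

In this appendix, $c,C>0$ depend on $r$ and $\beta$, and $d$ is large. Consider a functional
$$\Lambda(v)=\sum_{k=1}^Q\mu_kv(z_k)-\phi_j(v),\qquad d\le Q\le d^r,\qquad\|\mu\|_1\le d^{2r}.$$
The bias of a pool has this form with $Q=NK$. The error of one design has this form with $Q=K$.

We use hypercontractivity [20]: a polynomial $f$ of degree $k$ in independent signs satisfies $\|f\|_{L^p}\le(p-1)^{k/2}\|f\|_{L^2}$ for $p\ge2$. For bounded $k$, the Markov and Paley–Zygmund inequalities then give
$$\Pr\big[|f|>C(\ln d)^{k/2}\|f\|_{L^2}\big]\le d^{-r-2},\qquad\Pr\big[|f|\ge\tfrac12\|f\|_{L^2}\big]\ge c.\tag{11}$$

**Step 1: A moment matrix of low rank.** Let $R=r+1$ and $n_1=\lfloor(d-1)/(2R)\rfloor$. Choose $n_2,\dots,n_R\in\{1,\dots,n_1\}$ so that $n=\prod_gn_g$ lies in $[4Q,8Q]$. This is possible because $n_1<4Q\le n_1^R$, and increasing one factor by one at most doubles the product.

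Choose disjoint pairs of features other than $j$, arranged in groups of sizes $n_1,\dots,n_R$. Let $x_{g,l}(z)\in\{0,\pm1\}$ be the difference of the two bits in pair $l$ of group $g$. Under $\mathbb E_t$, these differences are independent and symmetric, with variance $2\tau$.

For $I\in\prod_g[n_g]$, put $x_I=\prod_gx_{g,I_g}$. By (1),
$$\phi_j(z_jx_Ix_{I'})=\kappa\,\mathbf 1\{I=I'\},\qquad\kappa=\int_0^1(2\tau)^R\,dt>0.$$
The $n\times n$ matrix $\Delta_{I,I'}=\Lambda(z_jx_Ix_{I'})$ therefore equals $B-\kappa\,\mathrm{Id}$, where $\operatorname{rank}B\le Q$.

Reshape $\Delta$ into an $n_1\times(n^2/n_1)$ matrix $F$ with rows indexed by $I_1$. Let $\Pi$ project onto the left singular vectors of its $\lceil n_1/2\rceil$ smallest singular values. The projection $\Pi\otimes\mathrm{Id}$ has rank at least $n/2$, so the Eckart–Young theorem gives
$$\|\Pi F\|_{\rm F}^2=\|(\Pi\otimes\mathrm{Id})B-\kappa(\Pi\otimes\mathrm{Id})\|_{\rm F}^2\ge\kappa^2(n/2-Q)\ge\kappa^2n/4.$$
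Hence at least $n_1/2$ singular values of $F$ are at least $\frac\kappa2\sqrt{n/n_1}$. Its Frobenius and nuclear norms satisfy
$$\|F\|_{\rm F}\ge\tfrac\kappa2\sqrt n,\qquad\|F\|_{\rm nuc}\ge\tfrac\kappa4\sqrt{nn_1}.\tag{12}$$

**Step 2: A product of bounded linear forms.** For $1\le g\le R$, let group $R+g$ mean group $g$ again. For $2\le g\le2R$, draw a uniform sign vector $u^g\in\{\pm1\}^{n_g}$, and let $G=u^2\otimes\dots\otimes u^{2R}$. Then $\mathbb EGG^\top=\mathrm{Id}$. Choose $u^1$ in one of two ways.

- *Informed:* take a thin singular value decomposition $F=U\Sigma V^\top$, and set $u^1=UV^\top G$.
- *Oblivious:* take $u^1$ to be another independent sign vector.

Define $\ell_g(z)=n_g^{-1/2}\sum_lu^g_lx_{g,l}(z)$. Then
$$H:=\Lambda\Big(z_j\prod_{g=1}^{2R}\ell_g\Big)=\frac1n(u^1)^\top FG.$$
For the informed choice, $\mathbb EH=\|F\|_{\rm nuc}/n$. For the oblivious choice, $\mathbb EH^2=\|F\|_{\rm F}^2/n^2$. In both cases $H$ has degree at most $4R$ in the signs. By (11) and (12), with probability at least $c$,
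$$|H|\ge\delta,\qquad\text{where }\ \delta=c\sqrt{d/Q}\ \text{ (informed)}\quad\text{or}\quad\delta=c/\sqrt Q\ \text{ (oblivious)}.$$

Since $\|UV^\top\|_{\rm op}\le1$, each entry $u^g_l$ and each value $\ell_g(z_k)$ has second moment at most 1. Each has degree less than $2R$ in the signs. Put $L_0=C(\ln d)^R\ge1$. By (11) and a union bound, with probability $1-o(1)$ every $\ell_g$ has coefficient norm at most $L_0$ and satisfies $|\ell_g(z_k)|\le L_0$ for all $k$. These bounds and $|H|\ge\delta$ therefore hold together with probability at least $c$.

**Step 3: One linear form.** Since $\sigma$ is analytic and is not a polynomial, there is a fixed $p\ge2R+1$ with $\sigma^{(p)}(\beta)\ne0$. Set $\ell_g=z_j$ for $2R<g\le p$. On the cube, $z_j\prod_{g\le2R}\ell_g=\prod_{g\le p}\ell_g$.

Draw independent signs $\epsilon_g$, and define $a$ by
$$a\cdot z=(pL_0)^{-1}\sum_{g=1}^p\epsilon_g\ell_g(z).$$
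On the event of Step 2, we have $\|a\|_2\le1$, $|\sum_la_l|=|a_j|\le1$, and $|a\cdot z_k|\le1$ for all $k$. The polarisation identity
$$\mathbb E_\epsilon\Big[\prod_g\epsilon_g\Big(\sum_g\epsilon_g\ell_g\Big)^p\Big]=p!\prod_g\ell_g$$
shows that, with probability at least $2^{-p}$ over the new signs,
$$|\Lambda((a\cdot z)^p)|\ge p!\,(pL_0)^{-p}\delta.\tag{13}$$

**Step 4: From the power to the sigmoid.** Let $f(\lambda)=\Lambda(v_{\beta,\lambda a})$. Then $f^{(p)}(0)=\sigma^{(p)}(\beta)\Lambda((a\cdot z)^p)$.

We have $|\sigma|\le1$ on the strip $|\operatorname{Im}y|\le\pi/2$, so $|\sigma^{(k)}|\le k!$ on $\mathbb R$. Under $\mathbb E_t$, the variable $a\cdot z-a_jz_j$ is a sum of independent symmetric terms with subgaussian norm $O(1)$, uniformly in $t$. Using (1) for the Shapley term and $|a\cdot z_k|\le1$ for the design points, we obtain
$$|f^{(k)}(\lambda)|/k!\le3d^{2r}(C_1\sqrt k)^k\qquad(\lambda\in\mathbb R,\ k\ge1),$$
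with an absolute constant $C_1\ge1$.

Take $k=\lceil C\ln d\rceil$ with $C$ large, and put $\lambda_0=1/(2C_1\sqrt k)$. The Taylor polynomial $P$ of $f$ of degree $k-1$ is within $d^{-r}$ of $f$ on $[-\lambda_0,\lambda_0]$.

Markov's polynomial inequality on this interval states that $\|P'\|_\infty\le(k^2/\lambda_0)\|P\|_\infty$. Applying it $p$ times and using (13) gives $\|P\|_\infty\ge\delta(\ln d)^{-C}$. One more application shows that $|P|\ge\frac12\|P\|_\infty$ on a subinterval of length at least $\lambda_0/(2k^2)$.

Since $\delta\ge cd^{-r/2}$, the Taylor error is negligible. Draw $\lambda$ uniformly from $[-\lambda_0,\lambda_0]$. Over all the random choices, with probability at least $c/\ln^2d$, the vector $\lambda a$ satisfies the three constraints of Step 3 and
$$|\Lambda(v_{\beta,\lambda a})|\ge\delta(\ln d)^{-C}.\tag{14}$$

**Step 5: Conclusion.** For (a), use the informed choice. All matrices involved have polynomial size. Repeat the procedure $d$ times and discard candidates that violate the constraints. For each remaining candidate, estimate $\phi_j$ within $d^{-r}$ by sampling (1) polynomially many times, and return the candidate with the largest estimated $|\Lambda|$. By (14) and Hoeffding's inequality, this succeeds with probability at least $2/3$.

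For (b), use the oblivious choice, and replace the output by zero whenever its game is not in $\mathcal L_1$. The resulting distribution of inputs does not depend on the design. By (14), every design has mean absolute error at least $(\ln d)^{-C}/\sqrt K$ under it. Averaging over the design and exchanging the two expectations gives one input with this expected error. ∎
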